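# Risk-Averse Multi-Armed Bandit Problems under Mean-Variance of the Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse bandit problems have mostly been studied with risk measured by the fluctuation of rewards over time. We study the mean-variance of the *total* reward, for which regret lower bounds have been open. For exponential-family arms, we characterize the efficient frontier of all learning policies to first order in the horizon $T$. The minimax regret against the best arm is linear for rewards in $[0,1]$. For $K$ Gaussian arms with common variance $\sigma^2$, it is $(16\arccos^2(K^{-1/2})+o(1))\,\sigma^2T/\log^2T$. For Bernoulli arms, it drops from order $T$ to order $T/\log^2T$ when the risk tolerance reaches one. We also obtain the tradeoff between the mean and the variance of the classic regret, with its exact constant.

## I. Introduction

### A. Risk-Neutral MAB

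In a multi-armed bandit (MAB) problem, a player makes $T$ successive choices among $K$ arms with unknown reward distributions. The classic objective is the expectation of the total reward $S_T$. The cost of learning is then of order $\log T$ for a fixed model [1] and of order $\sqrt T$ in the worst case [2]. These are called the model-specific and the model-independent regret.

### B. Risk-Averse MAB

Markowitz's criterion [3] scores a random return $X$ by $\operatorname{Var}X-\rho\,\mathbb EX$, where $\rho>0$ is the risk tolerance. It has been carried over to MAB in three ways.

The first uses the empirical mean and variance of the observed reward sequence. Sani, Lazaric and Munos [4] and Vakili and Zhao [5] showed that the two regret orders are then $\log T$ and $T^{2/3}$. The second adds up the mean-variances of the individual rewards. Vakili, Boukouvalas and Zhao [6] found the orders $\log T$ and $T$.

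The third applies the criterion to what the player finally receives:
$$\xi_\pi(T)=\operatorname{Var}S_T-\rho\,\mathbb ES_T. \tag{1}$$
It was proposed in [7] and discussed in [5], and its regret lower bounds are stated as open in [6]. The difficulty is that (1) contains the covariance of every pair of rewards. An uncertain choice between two arms can add a variance of order $T^2$. On the other hand, a policy can use later plays to offset earlier luck, and so have less variance than any arm. Counting plays of inferior arms therefore yields no lower bound.

We show that the performance attainable under (1) is governed by one function: the expected fraction of time spent on each arm, viewed as a function of the model. It determines the mean of $S_T$ and a lower bound on its variance, and a three-stage policy attains that bound (Theorem 1). Policy design thus reduces to a first-order differential inequality. Analyzing this inequality gives Table I, where
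$$\alpha_K=\arccos(1/\sqrt K).$$

| Arms | Benchmark | Model-independent regret |
|---|---|---|
| Gaussian, common variance | best arm | $(16\alpha_K^2+o(1))\,\sigma^2T/\log^2T$ |
| Gaussian, unequal variances | best arm | $\Theta((\sigma_{\max}^2-\sigma_{\min}^2)T)$ |
| Gaussian | optimal policy | $(\sigma_{\max}^2+o(1))\,T$ |
| Arbitrary on $[0,1]$ | best arm | between $T/100$ and $(1/4+o(1))T$ |
| Bernoulli, $\rho<1$ | best arm | $\Theta(T)$ |
| Bernoulli, $\rho\ge1$ | best arm | $\Theta(T/\log^2T)$ |

*Table I. Minimax regret under (1). Rows two and three require a wide enough range of means (Theorem 5).*

One policy, depending only on $K$ and $T$, gives every upper bound in the table. In the model-specific setting, regret against the optimal policy can be sublinear for almost every model, but not for every model (Theorem 3).

There is also a consequence for the classic problem (Theorem 4). Consider Gaussian arms with variance $\sigma^2$ and policies with worst-case expected regret at most $T^{1/2+a}$, where $0<a<1/2$. The smallest possible worst-case standard deviation of the pseudo-regret is
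$$(2\alpha_K+o(1))\,\frac{\sigma\sqrt T}{a\log T}.$$

### C. Motivating Applications

Criterion (1) is appropriate when only the final outcome matters. The example in [5] is saving for retirement. Others are the revenue of a selling season and the number of successes in a clinical trial. In each case, the randomness of the learner's own decisions is part of the risk.

### D. Related Work

The line of work started in [4], [5] has been extended to Thompson sampling [8], general functionals of the empirical distribution [9], and asymptotically optimal nonparametric policies [10]. It does not address the variance of $S_T$ across runs. Mannor and Tsitsiklis [11] study that variance in known Markov decision processes. Tail probabilities of regret are studied in [12], [13].

Two other lines are closer in technique. Hu, Rosenberger and Zhang [14] proved a Cramér–Rao bound for the allocation proportions of an adaptive trial with a given target, and Hu, Zhang and He [15] attained it. Lemmas 1 and 2 adapt this idea to the total reward. We then optimize over the target, which must be allowed to depend on $T$. Chen and Lu [16], and then Wang, Ye and Zhong [17], showed that worst-case regret times the worst-case standard deviation of the play counts is $\Omega(T^{3/2})$ for policies that learn. Their argument also links variability to the sensitivity of the expected counts. The variability of rewards obeys a different, logarithmic law.

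Treating the Cramér–Rao bound as a differential inequality goes back to Hodges and Lehmann [18]. Lemma 4 is an averaging argument of Hunt–Stein type. Our policy uses successive elimination [19] and the sparsemax function [20] as components.

## II. Problem Formulation and Preliminaries

There are $K\ge2$ independent arms, with $K$ fixed. Arm $i$ gives i.i.d. rewards with mean $\mu_i$ and variance $\sigma_i^2$. A policy may be randomized and may depend on $T$. Let $\xi_*=\min_i(\sigma_i^2-\rho\mu_i)$, and let $\xi_{\pi^*}(T)$ be the infimum of (1) over policies that know the model. As in [5], we consider two regrets:
$$R_\pi(T)=\xi_\pi(T)-\xi_{\pi^*}(T),\qquad \widehat R_\pi(T)=\xi_\pi(T)-T\xi_*\le R_\pi(T).$$
Their minimax values over a class of models are denoted $R^*(T)$ and $\widehat R^*(T)$.

### A. Notations

Let $\tau_i$ be the number of plays of arm $i$, let $\Gamma_i=\mu_{\max}-\mu_i$, and let $L_T=\sum_i\tau_i\Gamma_i$ be the pseudo-regret. Put
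$$J_T=\frac{\operatorname{Var}S_T+\rho\,\mathbb EL_T}{T}=\frac{\xi_\pi(T)}T+\rho\mu_{\max}.$$
Since $J_T\ge0$ for every policy,
$$R_\pi(T)\le TJ_T,\qquad \widehat R_\pi(T)\le T(J_T-\sigma_{\min}^2). \tag{2}$$
We write $\ell=\log T$, $\mathbf 1$ for the all-ones vector, and $e_k$ for a unit vector. We use $0/0=0$ and $x/0=\infty$ for $x>0$. Constants $C$ do not depend on $T$ or on the model within its class.

### B. Reward Models and Concentration

Each arm has a statistic $\phi_i(X_i)\in\mathbb R^d$ whose first coordinate is the reward. Its mean is $\theta_i$ and its covariance is $\Sigma_i$. The first coordinate of $\theta_i$ is thus $\mu_i$.

In an *exponential-family model*, arm $i$ has density $\exp(\vartheta_i\cdot\phi_i(x)-A_i(\vartheta_i))$ with respect to a fixed measure. We assume the family is minimal with an open natural parameter set, and index models by $\theta=(\theta_1,\dots,\theta_K)$. Examples are Bernoulli arms, Gaussian arms with known or unknown variances, and arms with a given finite support.

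A class of models, parametric or not, is *light-tailed* if, for fixed $\zeta$ and $D$, all its members satisfy
$$\mathbb Ee^{|\phi_i(X_i)-\theta_i|/\zeta}\le2,\qquad \Gamma_i\le D\qquad\text{for all }i.$$
A compact set of exponential-family models is light-tailed. Let $W_i(n)$ be the sum of the first $n$ values of $\phi_i(X_i)-\theta_i$, and define
$$\mathcal E=\{|W_i(n)-W_i(n')|\le\ell^2\sqrt{|n-n'|}\ \text{ for all }i\text{ and }0\le n,n'\le T\}.$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le CT^2e^{-\ell^2/C}\le T^{-8}$ for large $T$.

## III. The Efficient Frontier

An *allocation rule* is a map $\theta\mapsto p(\theta)$ into probability vectors on the arms. It is *regular* if it is defined on $\mathbb R^{dK}$, twice continuously differentiable, and strictly positive. Define
$$m_p(\theta)=\sum_ip_i(\theta)\mu_i,\qquad q_i=\nabla_{\theta_i}m_p,\qquad V_p=\sum_i\frac{q_i^\top\Sigma_iq_i}{p_i}.$$
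For $d=1$, also define
$$U_p=\sum_i\sigma_i^2\frac{(q_i-p_i)^2}{p_i},\qquad \chi_p^2=\sum_i\frac{(q_i-p_i)^2}{p_i}.$$
The quantities $V_p$, $U_p$ and $\chi_p^2$ are convex and lower semicontinuous in $(p,q)$.

**Lemma 1.** *For exponential-family arms and any policy, the rule $p_i(\theta)=\mathbb E_\theta\tau_i/T$ is smooth, and*
$$\mathbb ES_T=Tm_p,\qquad \operatorname{Var}S_T\ge TV_p.$$
*If $d=1$, then also $\operatorname{Var}L_T\ge TU_p$ and*
$$\sigma_k|\partial_kp_k|\le\sqrt{Tp_k(1-p_k)}. \tag{3}$$
*Arms with a fixed known distribution may be present; their terms in $V_p$ and $U_p$ are omitted.*

*Proof:* See Appendix A.

To attain these bounds, let $\varepsilon=\ell^{-10}$ and define the *tracking policy* for a rule $p$.

1. Run a pilot stage, specified in each application. Let $x'$ be the vector of sample means of the statistics $\phi_i$.
2. Bring the number of plays of each arm to $\tau_i'=\lfloor(1-\varepsilon)Tp_i(x')\rfloor$. Let $x''$ be the updated vector of sample means.
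3. Bring the numbers of plays to integers $\tau_i$ with $\sum_i\tau_i=T$ and $|\tau_i-Tp_i(x'')|<1$.

If a target is ever below the current count, the policy plays arm 1 until the end.

**Lemma 2.** *Let $p$ be a measurable, strictly positive rule with $m_p\in C^1$. Consider a model with parameter $\theta$ in a light-tailed class. Suppose there is a convex set $\mathcal N\ni\theta$ such that, for all $i$:*

*(i) $|q_i(\theta)|\le Cp_i(\theta)$ and $Tp_i(\theta)\ge4/\varepsilon$;*

*(ii) $|p_i(x)-p_i(\theta)|+|q_i(x)-q_i(\theta)|\le\varepsilon p_i(\theta)/4$ for $x\in\mathcal N$;*

*(iii) on $\mathcal E$, the pilot plays arm $i$ at most $Tp_i(\theta)/2$ times, and the vector of sample means lies in $\mathcal N$ from the end of the pilot onward.*

*Then the tracking policy satisfies*
$$\mathbb ES_T=Tm_p+O(\sqrt T/\ell^3),\qquad \operatorname{Var}S_T=TV_p+O(T/\ell^3).$$
*If $d=1$, then $\operatorname{Var}L_T=TU_p+O(T/\ell^3)$. The errors are uniform, and $p$ may depend on $T$.*

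*Proof:* See Appendix B.

**Theorem 1.** *Let $\Theta$ be any compact set of exponential-family models.*

*(a) For every horizon, every policy and every $\eta>0$, there is a regular rule with $|m_p-\mathbb ES_T/T|\le\eta$ and $V_p\le\operatorname{Var}S_T/T+\eta$ on $\Theta$.*

*(b) For every regular rule, a tracking policy has $\mathbb ES_T/T\to m_p$ and $\operatorname{Var}S_T/T\to V_p$ uniformly on $\Theta$.*

*In particular,*
$$\lim_{T\to\infty}\frac{\widehat R^*(T)}T=\inf_T\frac{\widehat R^*(T)}T=\inf_{p\ \mathrm{regular}}\ \max_{\Theta}\,(V_p-\rho m_p-\xi_*). \tag{4}$$

*Proof:* For (a), mix the rule of Lemma 1 with a small multiple of the uniform rule. By convexity, this increases $V_p$ by an arbitrarily small amount on $\Theta$. Outside a neighborhood of $\Theta$, interpolate smoothly to the uniform rule.

For (b), let the pilot play each arm $\lceil\sqrt T\rceil$ times, and take $\mathcal N=\{x:\max_i|x_i-\theta_i|\le\ell^2T^{-1/4}\}$. Near $\Theta$, the functions $p$ and $q$ are Lipschitz and $p$ is bounded away from zero. Hence Lemma 2 applies for large $T$.

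By (a), the right side of (4) is at most $\widehat R^*(T)/T$ for every $T$. By (b), it is at least the limit superior. ∎

The right side of (4) is a convex program. Since $\Theta$ is arbitrary, the theorem includes known relations among the arms.

From now on $d=1$ and $\theta=\mu$. Gaussian arms have fixed positive variances and unknown means.

## IV. The Known Model Case

Under the measure of [5], the best arm is within a constant of the optimal policy when that arm is unique. Under (1), the gap is linear, because $V_p$ vanishes wherever $m_p$ is flat.

**Lemma 3.** *Suppose the coordinates of $\mu^0$ are not all equal, and let $\eta>0$. On a neighborhood of $\mu^0$ there is a smooth positive rule with $V_p=0$ and $\mu_{\max}-m_p\le\eta$.*

*Proof:* Let $k$ be an arm with the largest mean at $\mu^0$, and let $\bar\mu$ be the average of the coordinates of $\mu$. Choose $b$ with $\max(\bar\mu^0,\mu_k^0-\eta/2)<b<\mu_k^0$. Set $p=(1-z)\mathbf 1/K+ze_k$, where $z=(b-\bar\mu)/(\mu_k-\bar\mu)$. Near $\mu^0$ we have $0<z<1$ and $m_p\equiv b$. ∎

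**Theorem 2.** *For Gaussian arms whose means are not all equal, $\xi_{\pi^*}(T)=-\rho\mu_{\max}T+o(T)$.*

*Proof:* We always have $J_T\ge0$. Extend the rule of Lemma 3 to a regular rule and apply Theorem 1(b) with $\Theta=\{\mu\}$. This gives $\limsup J_T\le\rho\eta$, where $\eta$ is arbitrary. ∎

The policy in this proof removes variance by giving up a little reward after good luck. This reflects the non-monotonicity of mean-variance, and it is one reason to study the weaker benchmark in $\widehat R_\pi$ as well.

## V. Model-Specific Regret

**Theorem 3.** *Consider Gaussian arms with $\mu\in\mathbb R^K$.*

*(a) For every policy, the set of $\mu$ at which $R_\pi(T)=o(T)$ is a countable union of nowhere dense sets. In particular, it contains no ball.*

*(b) There is a policy with $R_\pi(T)=o(T)$ for Lebesgue-almost every $\mu$.*

*Proof:* (a) By Theorem 2, it suffices to consider $Z=\{\mu:J_T(\mu)\to0\}$. This set is covered by the closed sets
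$$F_n=\{\mu:J_T(\mu)\le\sigma_{\min}^2/4\text{ for all }T\ge n\}.$$
Suppose $Z\cap F_n$ is dense in a ball. Then the ball lies in $F_n$. On the ball, for $T\ge n$, Lemma 1 gives
$$\Big(\sum_i|q_i|\Big)^2\le\sum_i q_i^2/p_i\le1/4.$$
So $\mathbb ES_T/T$ is $1/2$-Lipschitz there in the maximum norm. On $Z$ it converges to $\mu_{\max}$. By density, $\mu_{\max}$ is $1/2$-Lipschitz on the ball, which fails in the direction $\mathbf 1$. Thus each $Z\cap F_n$ is nowhere dense. The last claim is Baire's theorem.

(b) By Vitali's covering theorem, there is a finite union $\Theta_j$ of disjoint closed balls that covers $[-j,j]^K$ up to measure $2^{-j}$, with each ball inside a neighborhood from Lemma 3 for $\eta=1/j$. Join the local rules into a regular rule using smooth cutoffs. Theorem 1(b) gives a policy with $J_T\le(\rho+1)/j$ on $\Theta_j$ for all $T\ge T_j$. Take $T_j$ increasing, and use the $j$th policy when $T_j\le T<T_{j+1}$. By Borel–Cantelli, almost every $\mu$ lies in all but finitely many $\Theta_j$. Now apply (2). ∎

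Part (b) resembles Hodges's superefficient estimator: the gain is pointwise and cannot be made uniform. We turn to uniform guarantees.

## VI. Model-Independent Regret

Let $\mathcal G_D$ be the class of Gaussian models with $\mu\in\mathbb R^K$ and $\mu_{\max}-\mu_{\min}\le D$, where $D>0$. We first determine how much variance learning must add.

**Theorem 4.** *Consider $\mathcal G_D$ with common variance $\sigma^2$. Let $B=B_T\to\infty$ with $B=o(\sqrt T)$, and put*
$$H_T=\frac{4\alpha_K^2\sigma^2T}{\log^2B}.$$

*(a) Every policy with $\sup_\mu\mathbb EL_T\le B\sqrt T$ satisfies*
$$\sup_\mu\operatorname{Var}L_T\ge(1-o(1))H_T,\qquad \sup_\mu\operatorname{Var}S_T\ge\sigma^2T+(1-o(1))H_T.$$
*If $B$ is instead a constant, the same holds with $H_T$ replaced by $cT$ for some $c>0$.*

*(b) Suppose also that $\log B/\log\log T\to\infty$. There is a policy, depending only on $K$, $T$ and $B$, such that for large $T$*
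$$\mathbb EL_T\le B\sqrt T,\qquad \operatorname{Var}L_T\le(1+o(1))H_T,\qquad \operatorname{Var}S_T\le\sigma^2T+(1+o(1))H_T.$$
*These bounds hold uniformly on any light-tailed class with variances at most $\sigma^2$.*

The two parts are proved in the next two subsections.

### A. Lower Bounds

**Lemma 4.** *For Gaussian arms and any policy, there is a smooth rule $p$ that satisfies (3) and $p(\mu+t\mathbf 1)=p(\mu)$ for all $t$, and such that for all $\mu$ and all $a,b,c\ge0$,*
$$T\big[aV_p+bU_p+c(\mu_{\max}-m_p)\big](\mu)\le\sup_t\big[a\operatorname{Var}S_T+b\operatorname{Var}L_T+c\,\mathbb EL_T\big](\mu+t\mathbf 1).$$

*Proof:* See Appendix C.

For this rule, $m_p(\mu+t\mathbf 1)=m_p(\mu)+t$. Hence $\sum_iq_i=1$ and $\sum_iq_i^2/p_i=1+\chi_p^2$.

On the ray $\mu=\Gamma e_k$ with $\Gamma\ge0$, write $P(\Gamma)=p_k$. Then $m_p=\Gamma P$ and $Q:=q_k=P+\Gamma P'$. Applying Cauchy–Schwarz to the arms other than $k$ gives
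$$\chi_p^2\ge\frac{(\Gamma P')^2}{P(1-P)},\qquad V_p\ge\sigma_k^2\frac{Q^2}P+\sigma_{\min}^2\frac{(1-Q)^2}{1-P}. \tag{5}$$

**Lemma 5.** *Suppose the variances are equal, and the rule of Lemma 4 has $\chi_p^2\le\kappa^2$ and $\mu_{\max}-m_p\le B/\sqrt T$ on $\mathcal G_D$, where $\kappa=\kappa_T>0$. If $B\to\infty$ and $B=o(\sqrt T)$, then $\liminf\kappa\log B\ge2\alpha_K$. If $B$ is constant, then $\liminf\kappa>0$.*

*Proof:* Choose $k$ with $p_k(0)\le1/K$. Let $\alpha(\Gamma)=\arccos\sqrt{P(\Gamma)}$, so that $\alpha(0)\ge\alpha_K$. Wherever $0<P<1$, (3) and (5) give
$$|\alpha'(\Gamma)|\le\min\Big\{\frac{\sqrt T}{2\sigma},\frac\kappa{2\Gamma}\Big\}.$$
Put $\eta=B/\sqrt T$. Since $\mu_{\max}-m_p=\Gamma(1-P)$, we have $\sin^2\alpha(\Gamma)\le\eta/\Gamma$. Integration gives, for $\eta<\Gamma\le D$,
$$\alpha_K\le\arcsin\sqrt{\eta/\Gamma}+\frac\kappa2\Big(1+\log_+\frac{\Gamma\sqrt T}{\kappa\sigma}\Big). \tag{6}$$
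Suppose the hypothesis holds along a subsequence with $\kappa=c/\log B$ for a constant $c<2\alpha_K$. Take $\Gamma=\min(D,\eta\log B)$. The right side of (6) is then at most $c/2+o(1)$, a contradiction.

For constant $B$, take $\Gamma=4\eta$. The first term in (6) is $\pi/6$, while $\alpha_K\ge\pi/4$. So $\kappa$ stays away from zero. ∎

With equal variances, $U_p=\sigma^2\chi_p^2$ and $V_p=\sigma^2(1+\chi_p^2)$. Lemmas 4 and 5 therefore prove Theorem 4(a).

### B. Risk-Averse Learning Policies

The proof above suggests the design. The angle $\alpha$ should fall from $\alpha_K$ to zero at constant speed in the *logarithm* of the gap. We need a rule that does this for all configurations of the $K$ means, including those with gaps at very different scales.

Set
$$h=\frac{\ell^{15}}{\sqrt T},\qquad u_0=\ell^4h,\qquad u_1=\frac B{2\sqrt T},\qquad v_1=\log\frac{u_1}{u_0},\qquad \kappa=\frac{2\alpha_K}{v_1}.$$
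Under the assumptions of Theorem 4(b), $v_1\sim\log B$. Thus $\kappa\to0$ and $\kappa\ge1/\ell$ for large $T$.

Let $\alpha(v)=\alpha_K$ for $v\le0$, and let
$$\alpha'(v)=-\tfrac12\min\{\kappa v,\ \kappa,\ \alpha(v)\}\qquad(v\ge0).$$
Define $w(u)=1$ for $u\le u_0$, and
$$w(u)=\frac K{K-1}\sin^2\alpha\big(\log(u/u_0)\big)\qquad(u>u_0).$$
Put $g(u)=uw(u)$.

We measure gaps from a smoothed maximum. For $x\in\mathbb R^K$, let
$$\lambda(x)=\max_s\{s\cdot x-\tfrac h2|s|^2\},$$
where $s$ ranges over probability vectors. Let $s=s(x)$ be the maximizer, and put $r=h|s|^2/2$ and $a_i=\lambda(x)-x_i$. The rule is
$$p_i(x)=\frac{\omega_i}K+(1-\bar\omega)s_i,\qquad
\omega_i=\begin{cases}1,&a_i\le u_0,\\[2pt] \dfrac{g(a_i)+r}{a_i+r},&a_i>u_0,\end{cases} \tag{7}$$
where $\bar\omega=\sum_i\omega_i/K$. Each arm keeps a fraction $\omega_i$ of its uniform share and passes the rest to the leading arms.

**Lemma 6.** *Let $\delta=\ell^{-11}$. For large $T$, the rule (7) has $m_p\in C^1$, and the following hold uniformly in $\mu\in\mathbb R^K$.*

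*(a) $\mu_{\max}-m_p\le u_1+h/2$.*

*(b) $\sum_iq_i=1$ and $\chi_p^2\le(1+o(1))\kappa^2$.*

*(c) $0\le q_i\le Kp_i$ and $p_i\ge\kappa^2\min(1,u_1/\Gamma_i)/C$.*

*(d) If $|x_j-\mu_j|\le\delta(h+\Gamma_j)$ for all $j$, then $|p_i(x)-p_i(\mu)|+|q_i(x)-q_i(\mu)|\le C\delta p_i(\mu)$.*

*Proof:* See Appendix D.

The *gradual tracking policy* is the tracking policy for (7) with the following pilot. In rounds $n=1,\dots,n_0=\lceil T/\ell^4\rceil$, play each surviving arm once. After round $n$, discard every arm whose sample mean is more than $3\ell^{13}/\sqrt n$ below the largest among the survivors. Discarded arms return in stages 2 and 3.

*Proof of Theorem 4(b):* We check Lemma 2 with $\mathcal N$ equal to the box in Lemma 6(d). Condition (ii) holds because $\delta=o(\varepsilon)$.

On $\mathcal E$, a sample mean based on at least $n$ plays has error at most $r_n=\ell^2/\sqrt n$. The discarding threshold is $3r_n/\delta$, so an arm with the largest mean is never discarded. An arm discarded in round $n$ has $\Gamma_i\ge3r_n/\delta-2r_n\ge r_n/\delta$. Its error is therefore at most $\delta\Gamma_i$ from then on. A surviving arm has error at most $r_{n_0}\le\delta h$. Hence the sample means stay in $\mathcal N$.

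Arm $i$ is discarded once $\Gamma_i>5r_n/\delta$. So the pilot plays it at most $C\ell^{26}/(h+\Gamma_i)^2$ times. By Lemma 6(c) and $u_1\ge h$,
$$Tp_i(\mu)\ge\frac{T\kappa^2h^2}{C(h+\Gamma_i)^2}\ge\frac{\ell^{28}}{C(h+\Gamma_i)^2}.$$
Since $\Gamma_i\le D$, conditions (i) and (iii) hold for large $T$.

Lemma 2 now gives $\mathbb EL_T\le T(u_1+h/2)+O(\sqrt T)\le B\sqrt T$. The variance bounds follow from $U_p\le\sigma^2\chi_p^2$, $V_p\le\sigma^2(1+\chi_p^2)$ and $\ell^{-3}=o(\kappa^2)$. ∎

### C. Minimax Regret

All upper bounds in the next two theorems are attained by gradual tracking with $B=\sqrt T/\ell^3$.

**Theorem 5.** *Consider $\mathcal G_D$, and let $\nu=\sigma_{\max}^2-\sigma_{\min}^2$.*

*(a) If $\nu=0$, then for all $\rho,D>0$,*
$$\widehat R^*(T)=(16\alpha_K^2+o(1))\frac{\sigma^2T}{\log^2T}.$$

*(b) If $\nu>0$ and $\rho D\ge2\nu$, then $\nu T/5\le\widehat R^*(T)\le\nu T+O(T/\log^2T)$. The lower bound holds for every $T$.*

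*(c) If $\rho D\ge\nu\sigma_{\max}^2/\sigma_{\min}^2$, then $R^*(T)=(\sigma_{\max}^2+o(1))T$.*

*Proof:* For the stated $B$ we have $\log B\sim\ell/2$, so Theorem 4(b) gives
$$J_T\le\sigma_{\max}^2\big(1+(16\alpha_K^2+o(1))/\ell^2\big).$$
With (2), this proves the upper bounds. The lower bounds follow from Lemma 4 and (5); see Appendix E. ∎

The constant in (a) is $\pi^2$ for two arms and increases to $4\pi^2$ with $K$. It depends on neither $\rho$ nor $D$.

**Theorem 6.** *(a) For the class of all reward distributions on $[0,1]$ and every $\rho>0$,*
$$T/100\le\widehat R^*(T)\le R^*(T)\le(1/4+o(1))T.$$
*The lower bound holds for every $T$.*

*(b) For Bernoulli arms with means in $[0,1]$, $\widehat R^*(T)=\Theta(T)$ if $\rho<1$, and $\widehat R^*(T)=\Theta(T/\log^2T)$ if $\rho\ge1$.*

*Proof:* For the linear bounds, we compare a risky arm with constant arms. A policy with small regret must almost avoid the risky arm when its advantage in mean is small. Lemma 1 then limits how quickly the policy can adopt that arm as its mean grows. See Appendix F for details and for the case $\rho\ge1$. ∎

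## VII. Conclusion and Discussion

We characterized the efficient frontier of learning under the mean-variance of the total reward, and determined the minimax regret order for Gaussian, Bernoulli and bounded arms. None of these classes admits regret $O(T^{1-c})$ for any $c>0$, under the stated conditions on the range of means. This contrasts with the $T^{2/3}$ rate for the mean-variance of observations.

Theorem 5(b) has a further interpretation. Gradual tracking uses neither the variances nor $\rho$. Yet, in the worst case, a policy that knows both can improve on it asymptotically by at most a factor of five.

The upper bounds are asymptotic and use the horizon. The powers of $\log T$ in the policy were chosen for simple proofs and are not practical. Theorem 4(b) does not cover polylogarithmic $B$. The constants in Theorems 5(b) and 6 are not determined exactly.

## Appendix A: Proof of Lemma 1

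Let $\Phi_i$ be the sum of the observed statistics of arm $i$. With respect to a measure that does not depend on the model, the history has density $\exp\sum_i(\vartheta_i\cdot\Phi_i-\tau_iA_i(\vartheta_i))$. The score for $\vartheta_i$ is $M_i=\Phi_i-\tau_i\theta_i$. These are terminal values of martingales, only one of which moves at each step. Hence
$$\mathbb EM_i=0,\qquad \mathbb EM_iM_j^\top=\mathbb I[i=j]\,Tp_i\Sigma_i.$$

Let $Y$ be a function of the history that grows at most linearly in the rewards. Summing over the finitely many arm sequences writes $\mathbb EY$ in terms of Laplace transforms. It is therefore smooth and may be differentiated under the integral. Since $\partial\theta_i/\partial\vartheta_i=\Sigma_i$, we get $\mathbb E[YM_i]=\Sigma_i\nabla_{\theta_i}\mathbb EY$. Projecting $Y$ onto the span of the scores gives
$$\operatorname{Var}Y\ge\sum_i\frac{(\nabla_{\theta_i}\mathbb EY)^\top\Sigma_i(\nabla_{\theta_i}\mathbb EY)}{Tp_i}.$$
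If $p_i=0$, then $M_i=0$ and the term vanishes.

For $Y=S_T$, Wald's identity gives $\mathbb EY=Tm_p$, which proves the first claim. For the second, take $Y=\sum_j\mu_j^0\tau_j$ with coefficients frozen at the true means $\mu^0$. At $\mu^0$ we have $\operatorname{Var}Y=\operatorname{Var}L_T$ and $\partial_i\mathbb EY=T(q_i-p_i)$. For (3), take $Y=\tau_k$ and use $\operatorname{Var}\tau_k\le T^2p_k(1-p_k)$. ∎

## Appendix B: Proof of Lemma 2

Write $p_i,q_i$ for the values at $\theta$. Let $n_i=Tp_i$ and $Z_i=W_i(\lfloor n_i\rfloor)$. A second subscript 1 denotes the first coordinate. We write $\approx$ for equality up to $O(\sqrt T/\ell^3)$.

On $\mathcal E$, conditions (i)–(iii) give
$$(1-2\varepsilon)n_i\le\tau_i'\le(1-\tfrac34\varepsilon)n_i,\qquad |\tau_i-n_i|\le\tfrac12\varepsilon n_i.$$
So no target is below the current count. Since $\ell^2\sqrt{\varepsilon T}=\sqrt T/\ell^3$, we have $W_i(\tau_i')\approx Z_i\approx W_i(\tau_i)$. Also, $\varepsilon W_i(n)\approx0$ for all $n\le T$.

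Now $x_i''-\theta_i=W_i(\tau_i')/\tau_i'$, and $Tq_i(x)/\tau_i'=q_i/p_i+O(\varepsilon)$ for $x\in\mathcal N$. By the mean value theorem,
$$Tm_p(x'')\approx Tm_p(\theta)+\sum_i\frac{q_i\cdot Z_i}{p_i}.$$
The rounding errors $\tau_i-Tp_i(x'')$ sum to zero, so they change $\sum_i\tau_i\mu_i$ by at most $KD$. Therefore
$$\sum_i\tau_i\mu_i\approx Tm_p(x'')-\sum_i\frac{Tp_i(x'')}{\tau_i'}W_{i1}(\tau_i')\approx Tm_p(x'')-\sum_iZ_{i1}.$$
Using $S_T=\sum_i\tau_i\mu_i+\sum_iW_{i1}(\tau_i)$, we obtain
$$S_T\approx Tm_p(\theta)+\sum_i\frac{q_i\cdot Z_i}{p_i},\qquad T\mu_{\max}-L_T\approx Tm_p(\theta)+\sum_i\Big(\frac{q_i\cdot Z_i}{p_i}-Z_{i1}\Big). \tag{8}$$

On the whole probability space, the two sides of each relation differ by at most $DT+C\sum_i\max_{n\le T}|W_i(n)|$. This has $L^4$ norm $O(T)$. Since $\mathbb P(\mathcal E^c)\le T^{-8}$, Hölder's inequality shows that (8) holds in $L^2$.

The $Z_i$ are independent and centered, with covariances $\lfloor n_i\rfloor\Sigma_i$. So the first sum in (8) has variance $TV_p+O(1)$, and for $d=1$ the second has variance $TU_p+O(1)$. Both are $O(T)$ by (i). The triangle inequality in $L^2$ completes the proof. ∎

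## Appendix C: Proof of Lemma 4

Fix $T$, let $p^0$ be the rule of Lemma 1, and define
$$p^H(\mu)=\frac1H\int_0^Hp^0(\mu+t\mathbf 1)\,dt.$$
Then $m_{p^H}(\mu)$ is the average of $m_{p^0}(\mu+t\mathbf 1)-t$. So the vector $q$ and the loss $\mu_{\max}-m$ of $p^H$ are the averages of those of $p^0$. Jensen's inequality and Lemma 1 give the claimed inequality for $p^H$. Concavity of $\sqrt{z(1-z)}$ gives (3) for $p^H$.

Each derivative of $p^0_k$ is the expectation of $\tau_k/T$ times a polynomial in the scores and the counts. It is therefore bounded uniformly in $\mu$. By Arzelà–Ascoli, along a sequence $H\to\infty$ the rules $p^H$ converge locally uniformly, with all derivatives, to a smooth rule $p$. The inequalities pass to the limit by lower semicontinuity. The limit is shift invariant, because $|p^H(\mu+t\mathbf 1)-p^H(\mu)|\le2|t|/H$. ∎

## Appendix D: Proof of Lemma 6

*The scalar functions.* For large $T$, we have $\alpha\ge\kappa$ on $[0,1]$. Thus $\alpha$ is positive and nonincreasing, $\alpha'$ is Lipschitz, and
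$$|\alpha'|\le\min(\kappa,\alpha)/2,\qquad |\alpha''|\le\alpha/2\ \text{ a.e.}$$
For $y=\sin^2\alpha$, with dots denoting derivatives in $v$, it follows that
$$|\dot y|\le\kappa\sqrt{y(1-y)},\qquad |\dot y|\le y,\qquad |\ddot y|\le4y. \tag{9}$$
Since $g'=w+\dot w$ and $ug''=\dot w+\ddot w$,
$$0\le g'\le w\le1,\qquad |ug''|\le5w\ \text{ a.e.} \tag{10}$$
The differential equation gives $\alpha(v_1-2)\ge\kappa\ge\alpha(v_1)$. Once $\alpha\le\kappa$, it decays as $e^{-v/2}$. Hence, for $u>0$,
$$w(u)\ge\kappa^2\min(1,u_1/u)/C,\qquad g(u)\le u_1. \tag{11}$$

*The smoothed maximum.* The vector $s(x)$ is the Euclidean projection of $x/h$ onto the simplex. So it is $1/h$-Lipschitz, and $\nabla\lambda=s$. It has the form $s_i=(x_i/h-t)_+$ with $t\ge x_{\max}/h-1$. Thus a coordinate at least $h$ below the maximum has $s_i=0$ and affects neither $s$ nor $\lambda$. Also,
$$x_{\max}-h/2\le\lambda\le x_{\max},\qquad s\cdot x=\lambda+r,\qquad h/(2K)\le r\le h/2.$$

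*Parts (a) and (c).* For every $i$ we have $\omega_i(a_i+r)=g(a_i)+r$. Therefore
$$m_p(x)=s\cdot x-\frac1K\sum_i\omega_i(a_i+r)=\lambda-\frac1K\sum_ig(a_i).$$
This function is $C^1$, and (11) gives (a). Differentiating,
$$q_i=\frac{g'(a_i)}K+\Big(1-\frac1K\sum_jg'(a_j)\Big)s_i. \tag{12}$$
So $q$ is a probability vector. With $\gamma=h/u_0=\ell^{-4}$, the definition of $\omega_i$ gives
$$w(a_i)\le\omega_i\le\min\{1,w(a_i)+\gamma\}. \tag{13}$$
Call arm $i$ *far* if $a_i>u_0$, and *near* otherwise. A far arm has $s_i=0$, so $q_i\le p_i$ by (10) and (13). A near arm has $p_i\ge1/K$, so $q_i\le Kp_i$. Finally, at $x=\mu$ we have $a_i\le\Gamma_i$, so $p_i\ge w(\Gamma_i)/K$. Now (11) completes (c).

*Part (b).* Let $k$ be an arm with the largest mean; it is near. For $i\ne k$, put
$$z_i=\frac{K-1}K\omega_i,\qquad b_i=\frac{K-1}K\big(g'(a_i)-\omega_i\big).$$
Let $\langle\cdot\rangle$ denote the average over these $K-1$ arms, so that $\langle z\rangle=\bar\omega-1/K$.

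The far arms contribute exactly $\langle b^2/z\rangle$ to $\chi_p^2$, since $b_i=0$ for near arms. Every near arm has $q_i-p_i=-\langle b\rangle s_i$ and
$$p_i=1/K+(1-\bar\omega)s_i\ge(1-\langle z\rangle)s_i.$$
Consequently,
$$\chi_p^2\le\Big\langle\frac{b^2}z\Big\rangle+\frac{\langle b\rangle^2}{1-\langle z\rangle}. \tag{14}$$

For a far arm, evaluate $y$ at $v=\log(a_i/u_0)$. Then $b_i=\dot y-(z_i-y)$. By (13), $0\le z_i-y\le\min(\gamma,z_i)$ and $1-z_i\ge1/K$. Together with (9), this gives
$$|b_i|\le\kappa'\sqrt{z_i(1-z_i)},\qquad \kappa'=\kappa\sqrt{1+K\gamma}+\sqrt{K\gamma}=(1+o(1))\kappa.$$
The first term of (14) is thus at most $\kappa'^2(1-\langle z\rangle)$. By concavity of $\sqrt{z(1-z)}$, the second is at most $\kappa'^2\langle z\rangle$. So $\chi_p^2\le\kappa'^2$.

*Part (d).* Move from $\mu$ to a point $x$ of the box. Arms with $\Gamma_i\ge2h$ remain at least $h$ below the maximum, and all other coordinates move by at most $3\delta h$. Hence $\lambda$ moves by at most $3\delta h$, $s$ moves by $O(\delta)$, and $r$ changes by a factor $1+O(\delta)$. Also,
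$$|a_i(x)-a_i(\mu)|\le\delta(4h+\Gamma_i)\le\delta(5h+a_i(\mu)).$$

If $a_i(\mu)\le u_0/2$, then $\omega_i=g'(a_i)=1$ at both points. Otherwise $a_i$ changes by a factor $1+O(\delta)$. By (10), so does $g(a_i)$, and hence so does $\omega_i=(g(a_i)+r)/(a_i+r)$. By (10) and (13), $g'(a_i)$ changes by $O(\delta\omega_i)$.

The first terms of (7) and (12) therefore change by $O(\delta p_i(\mu))$. The second terms change by $O(\delta)$. They vanish at both points unless $\Gamma_i<2h$, and in that case $p_i(\mu)\ge1/K$. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 5

Let $p$ be the rule of Lemma 4.

(a) Suppose that $\widehat R_\pi(T)\le c\sigma^2T/\ell^2$ on $\mathcal G_D$ along a sequence of horizons, for a constant $c>0$. Here $\widehat R_\pi=T(J_T-\sigma^2)$, so Lemma 4 gives
$$\sigma^2\chi_p^2+\rho(\mu_{\max}-m_p)\le c\sigma^2/\ell^2.$$
Apply Lemma 5 with $\kappa=\sqrt c/\ell$ and $B=c\sigma^2\sqrt T/(\rho\ell^2)$. Since $\log B\sim\ell/2$, we get $c\ge16\alpha_K^2$.

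(b) Suppose that $\widehat R_\pi(T)\le cT$ on $\mathcal G_D$, with $c>0$. Let arm $k$ have the largest variance. On the ray $\Gamma e_k$, put $G=\Gamma P$, so that $G'=Q$. By (5),
$$V_p\ge\sigma_{\min}^2+\nu Q^2/P=\sigma_{\min}^2+\nu\Gamma G'^2/G.$$
On this ray, $\xi_*=\sigma_{\min}^2-(\rho\Gamma-\nu)_+$. Lemma 4 therefore gives
$$0\le\nu\Gamma G'^2/G\le c+\rho G-(\rho\Gamma-\nu)_+\qquad(0<\Gamma\le D). \tag{15}$$
Set $u=\sqrt{\rho G}$ and $t=\sqrt{\rho\Gamma/\nu}$. Then $u(0)=0$, and $|du/dt|\le\sqrt{c+u^2}$ wherever $u>0$. Hence $u\le\sqrt c\,\sinh t$. At $\Gamma=2\nu$, (15) yields
$$\nu\le c+u^2\le c\cosh^2\sqrt2<5c.$$

(c) With the same $k$, take $\mu=De_k$. By (5) and Cauchy–Schwarz,
$$V_p\ge\Big(\frac P{\sigma_{\max}^2}+\frac{1-P}{\sigma_{\min}^2}\Big)^{-1}\ge\sigma_{\max}^2-(1-P)\frac{\nu\sigma_{\max}^2}{\sigma_{\min}^2}.$$
Lemma 4 gives $\sup_tJ_T(\mu+t\mathbf 1)\ge V_p+\rho D(1-P)\ge\sigma_{\max}^2$. The quantity $\xi_{\pi^*}(T)+\rho\mu_{\max}T$ is unchanged by a common shift of the means, and is $o(T)$ by Theorem 2. So the worst-case value of $R_\pi(T)$ is at least $\sigma_{\max}^2T-o(T)$. ∎

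## Appendix F: Proof of Theorem 6

*Upper bounds.* Theorem 4(b) with $\sigma^2=1/4$, together with (2), gives $R^*(T)\le(1/4+o(1))T$.

For Bernoulli arms with $\rho\ge1$, the function $z(1-z)-\rho z$ is decreasing. So the best arm $*$ has the largest mean, and $\sigma_i^2\le\sigma_*^2+\Gamma_i$. By Lemma 6,
$$V_p\le\sigma_*^2(1+\chi_p^2)+K^2\sum_ip_i\Gamma_i\le\sigma_*^2+O(\ell^{-2}).$$
Lemma 2 and $\mathbb EL_T\le T/\ell^3$ give $\widehat R_\pi(T)\le CT/\ell^2$.

For the lower bounds, suppose $\widehat R_\pi(T)\le cT$ on the class in question, with $c>0$.

*A risky arm against constant arms.* Let arms $1,\dots,K-1$ pay the constant $b$, and let arm $K$ be Bernoulli with mean $z\in[b,1]$. The function $G(z)=\mathbb ES_T/T-b=(z-b)p_K$ is a polynomial. Lemma 1 gives, for $b<z<1$,
$$0\le z(1-z)(z-b)\frac{G'^2}G\le c+\rho G-\big(\rho(z-b)-z(1-z)\big)_+. \tag{16}$$
By continuity, the right side is also nonnegative at $z=1$.

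*Part (a).* Take $b=1/2$, and put $\Gamma=z-1/2$ and $u=\sqrt{\rho G}$. By (16), wherever $u>0$,
$$\frac{|u'|}{\sqrt{c+u^2}}\le\sqrt{\frac{\rho}{\Gamma(1-4\Gamma^2)}}.$$
Since $\int_0^1(y-y^3)^{-1/2}dy=2.62\ldots<2\sqrt2$, integration from $\Gamma=0$ gives
$$\rho G\le c\sinh^2\big(2\sqrt{2\rho\Gamma}\big). \tag{17}$$
If $\rho\ge1$, take $\Gamma=1/(2\rho)$. Then (16) and (17) give $1/4\le c\cosh^22$, so $c>1/100$.

If $\rho<1$, then (17) at $z=1$ gives $G(1)\le c\sinh^22\le14c$. Consider a second family, in which arm $K$ always pays 1. Each other arm pays 1 with probability $y$ and $1/2$ otherwise. Let $m(y)=\mathbb ES_T/T$, so that $m(0)=1/2+G(1)$ and $m(1)=1$.

Here $\xi_*=-\rho$, so $\operatorname{Var}S_T\le cT$. Lemma 1 and Cauchy–Schwarz give $y(1-y)m'(y)^2\le c$. Integrating, $1/2-G(1)\le\pi\sqrt c$. Thus $1/2\le\pi\sqrt c+14c$, and again $c>1/100$.

*Part (b), $\rho<1$.* Take $b=0$ and $z_0=c/\rho$. We may assume $z_0<1$. By (16),
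$$\Big|\frac d{dz}\log(G+z_0)\Big|\le\frac{\sqrt\rho}{z\sqrt{1-z}},\qquad G(1)+z_0\ge1.$$
Also, $G(z_0)\le z_0$ and $\int_{z_0}^1dz/(z\sqrt{1-z})\le\log(4/z_0)$. Hence
$$1\le2z_0(4/z_0)^{\sqrt\rho}\le8z_0^{1-\sqrt\rho},$$
that is, $c\ge\rho\,8^{-1/(1-\sqrt\rho)}$.

*Part (b), $\rho\ge1$.* We may assume $c\le1/64$. Take $\mu=t\mathbf 1+\Gamma e_1$ with $t\in[1/4,1/2]$ and $|\Gamma|\le1/8$. Write $a(t,\Gamma)=p_1(\mu)$ and $v(z)=z(1-z)$, and let subscripts on $a$ denote partial derivatives. Put $\beta=\Gamma a_\Gamma$. From $m_p=t+\Gamma a$,
$$q_1=a+\beta,\qquad \sum_{i>1}q_i=1-a+\Gamma a_t-\beta.$$
Apply Cauchy–Schwarz to the arms $i>1$, and use $x^2/y\ge y+2(x-y)+(x-y)^2$ for $0\le y\le1$. This gives
$$V_p\ge v(t+\Gamma)(a+2\beta+\beta^2)+v(t)(1-a+2\Gamma a_t-2\beta).$$
On $[1/8,5/8]$ we have $v\ge1/10$, $|v'|\le1$ and $v'-\rho\le-1/4$. Using $2|\Gamma\beta|\le20\Gamma^2+\beta^2/20$ and Lemma 1, we get
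$$c\ge\frac{\Gamma_+-\Gamma a}4+2v(t)\Gamma a_t+\frac{\Gamma^2a_\Gamma^2}{20}-20\Gamma^2.$$

Fix a smooth function $\psi$ supported in $(1/4,1/2)$ with $\int\psi^2=1$. Multiply by $\psi(t)^2$ and integrate by parts in $t$. With $f=\psi/4+2v'\psi+4v\psi'$,
$$c+20\Gamma^2\ge\frac{\Gamma_+}4-\Gamma\int f\psi a\,dt+\frac{\Gamma^2}{20}\|\psi a_\Gamma\|_2^2. \tag{18}$$
From (18) and (3),
$$\|\psi a_\Gamma\|_2\le C\min\Big\{\sqrt T,\ \frac{\sqrt{c+|\Gamma|}}{|\Gamma|}\Big\}.$$
Add (18) at $\Gamma=\sqrt c$ and $\Gamma=-\sqrt c$, drop the last term, and divide by $\sqrt c$. Splitting the resulting integral at $|\Gamma|=1/T$ gives
$$\frac14\le42\sqrt c+\|f\|_2\int_{-\sqrt c}^{\sqrt c}\|\psi a_\Gamma\|_2\,d\Gamma\le C\big(T^{-1/2}+\sqrt c\,\log T+c^{1/4}\big).$$
For large $T$, this forces $c\ge1/(C\log^2T)$. ∎
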